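# Sharp Worst-Case Limits on Detecting Generalized Replay Attacks in Time-Varying Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic Watermarking protects a control system by adding a private signal to its input and checking the reported measurements for consistency. For linear time-varying (LTV) systems, the available guarantee is qualitative: a generalized replay attack with bounded noise covariances that passes two limit tests has zero power. This paper finds the best quantitative form of that guarantee. We consider Gaussian LTV systems with bounded coefficients, a stable observer and a persistently visible watermark, whose open loop grows at rate at most $a>1$ and whose closed loop decays at rate $\rho<1$. In the worst case over these systems, the energy that such an attack can inject undetected in $N$ steps has exact order $(N/\log N)^{1-\theta/2}$, where $\theta=\log(1/\rho)/\log(a/\rho)$. For time-invariant systems it is $O(\sqrt N)$. A weighted residual test attains the upper bound. The lower bound holds against every detector and every watermark, on a two-state plant that may vary arbitrarily slowly. We also show that covariance growth of order $n^\gamma$ can be tolerated throughout the class if and only if $\gamma\le\log(1/\rho)/(2\log a)$. Above this threshold, an attack of any prescribed power can remain almost indistinguishable from normal operation forever.

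## I. Introduction

A cyber-physical system that receives its measurements over a network must decide whether to trust them. Dynamic Watermarking supports this decision with a guarantee that undetected attacks have zero asymptotic power. Porter, Hespanhol, Aswani, Johnson-Roberson and Vasudevan [1] extended the method from linear time-invariant (LTI) systems to LTV systems, and their guarantee reads much like its LTI counterpart. However, zero power allows any energy that grows sublinearly. This paper measures that energy and finds that time variation can make it polynomially larger.

### A. Attack Models

A replay attack substitutes recorded measurements for current ones [2]. A *generalized replay attack* rescales the true measurement and adds the output of a simulated closed loop driven by Gaussian noise [3]. In the LTV version [1], the attacker chooses the noise covariance separately at every step. Both [1] and its sequel [6] assume these covariances are bounded, on the grounds that an unbounded choice would be easy to notice.

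False data injection attacks can instead hide by following an unstable mode of the open loop [4]. The two mechanisms appear incompatible, since a generalized replay attack is generated by the stable closed loop. Our examples show that a time-varying closed loop can imitate the unstable mode for long stretches.

### B. Attack Detection Algorithms

Watermarks were introduced against replay attacks in [2]. Zero-power guarantees were then proved for arbitrary attacks on several classes of LTI systems [5], and for generalized replay attacks on general LTI systems [3]. Finite-sample tests are available for LTI plants with bounded noise and switched sensors [7], and robust tests for uncertain noise covariances [8]. The LTV tests of [1] were extended to delayed watermarks in [6]. Neither [1] nor [6] gives a rate or a lower bound, and we know of no later work that does so for this model.

Limits that apply to all detectors are usually expressed through relative entropy, as in [9] for LTI systems. For Gaussian perturbations of white noise, this gives the square-root law of covert communication [10]. We use that calculation in our lower bound. Our upper bound refines the finite-lag truncation of [1, Lemma III.12] using a geometrically weighted relative of the elliptical potential lemma [11].

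### C. Contributions

We prove three results for the class of systems in Assumption II.1. First, we determine the worst-case undetectable energy up to constant factors, including its logarithmic factor and its dependence on the attacker's noise budget. Second, we find the exact polynomial rate at which the attacker's covariance may grow before detection becomes impossible. Third, we show that the limit tests of [1] tolerate no growth at all in the worst case.

Section II gives the model and the LTI benchmark. Section III states the main theorems and proves the central inequality. Sections IV and V give the tests and the matching examples. The appendix collects the probabilistic facts that we use.

### D. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms. For matrices $M_n$, let $M_{(n,k)}=M_n\cdots M_k$, with $M_{(k-1,k)}=I$. For a signal $f$, a horizon $N$ and weights $\pi_n\in[0,1]$, let
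$$\|f\|_N^2=\sum_{n=0}^{N-1}\|f_n\|^2,\qquad \|f\|_\pi^2=\sum_{n=0}^{N-1}\pi_n\|f_n\|^2 .$$
The relation $X\lesssim Y$ means $X\le cY$, and $X\asymp Y$ means that both directions hold. Unless stated otherwise, constants and the meaning of "large $N$" depend only on the dimensions and on the parameters $a,\rho,\eta,\tau,b$ introduced below. In the lower bounds they also depend on $\varepsilon$.

## II. Inspiration for a Quantitative Guarantee

This section recalls the model of [1] and defines the quantity that we study. The plant, observer and residual $s_n$ satisfy
$$
\begin{aligned}
x_{n+1}&=A_nx_n+B_nK_n\hat x_n+B_ne_n+w_n, & y_n&=C_nx_n+z_n+v_n,\\
\hat x_{n+1}&=\bar A_n\hat x_n+B_ne_n+L_ns_n, & s_n&=C_n\hat x_n-y_n,
\end{aligned}\tag{1}
$$
with $x_n\in\mathbb R^p$, $e_n\in\mathbb R^q$, $y_n\in\mathbb R^r$ and $x_0=\hat x_0=0$. Here $\bar A_n=A_n+B_nK_n$, and we also write $\underline A_n=A_n+L_nC_n$. A generalized replay attack has the form
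$$
v_n=\alpha(C_nx_n+z_n)+v^0_n,\qquad v_n^0=C_n\xi_n+\zeta_n,\qquad \xi_{n+1}=\bar A_n\xi_n+\omega_n, \tag{2}
$$
with $\xi_0=0$ and a constant $\alpha\in\mathbb R$. All of the vectors $w_n,z_n,e_n,\omega_n,\zeta_n$ are independent, centered and Gaussian. Their covariances $\Sigma_{w,n},\Sigma_{z,n},\Sigma_e,\Sigma_{\omega,n},\Sigma_{\zeta,n}$ are deterministic.

The observer error $\delta_n=\hat x_n-x_n$ obeys
$$\delta_{n+1}=\underline A_n\delta_n-w_n-L_n(z_n+v_n),\qquad s_n=C_n\delta_n-z_n-v_n.\tag{3}$$
Thus $s=\bar s+Tv$. Here $\bar s$ is the residual without an attack, which depends only on $w$ and $z$. The causal linear map $T$ is given by $\hat\delta_0=0$ and
$$(Tv)_n=C_n\hat\delta_n-v_n,\qquad \hat\delta_{n+1}=\underline A_n\hat\delta_n-L_nv_n=A_n\hat\delta_n+L_n(Tv)_n.\tag{4}$$

Let $V_n=\mathbb E[\bar s_n\bar s_n^\top]^{-1/2}$ and $e_{-1}=0$. The tests of [1] ask that, in probability,
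$$\frac1N\sum_{n<N}V_ns_ne_{n-1}^\top\to0,\tag{C1}$$
$$\frac1N\sum_{n<N}V_ns_ns_n^\top V_n^\top\to I_r.\tag{C2}$$
Theorem III.6 of [1] states that an attack with bounded covariances and nonzero asymptotic power $\lim\|v\|_N^2/N$ cannot pass both.

Let $h_n=C_nB_{n-1}e_{n-1}$ be the contribution of the latest watermark to the output.

**Assumption II.1.** There are constants $a>1$, $0<\rho<1$ and $\eta\ge1$ such that, for all $n,j\ge0$,
$$\|A_{(n+j-1,n)}\|\le\eta a^j,\qquad \|\bar A_{(n+j-1,n)}\|\le\eta\rho^j,\qquad \sum_{i\ge0}\sup_k\|\underline A_{(k+i-1,k)}\|\le\eta .$$
The matrices $B_n,C_n,L_n,V_n,\Sigma_{w,n},\Sigma_{z,n},\Sigma_e$ have norm at most $\eta$. Furthermore, $\mathbb E\|h\|_N^2\ge N/\eta$ for all $N\ge\eta$.

We denote this class by $\mathcal S(a,\rho,\eta)$. Every system satisfying Assumptions III.1–III.3 of [1] lies in such a class. Indeed, $\bar A_n$ and $\underline A_n$ are then uniform contractions, and $A_n=\underline A_n-L_nC_n$ is bounded. The last condition follows by convexity, because $\Sigma_e$ has full rank and the averages of $C_nB_{n-1}$ have a nonzero limit.

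By Young's convolution inequality, Assumption II.1 implies
$$\|Tf\|_N\lesssim\|f\|_N,\qquad \|\operatorname{Cov}(\bar s_0,\dots,\bar s_{N-1})\|\lesssim1,\qquad \|V_n^{-1}\|\lesssim 1.\tag{5}$$

**Definition II.2.** Fix $\tau\in(0,1/4)$. An attack has *budget* $W$ if $\operatorname{tr}\Sigma_{\omega,n}\le W$ for $n<N$. No restriction is placed on $\alpha$ or $\Sigma_{\zeta,n}$. A *detector* is a possibly randomized function of $(y_n,e_n)_{n<N}$ that either raises an alarm or stays silent. It *certifies* energy $E$ if its false alarm probability is at most $\tau$ and every attack with budget $W$ satisfies
$$\mathbb P\big(\text{silent and }\|v\|_N^2>E\big)\le\tau .$$
The *undetectable energy* $\mathcal E_N(W)$ of a system is the infimum of the energies that can be certified.

The following benchmark is proved in Section IV.

**Proposition II.3.** *For a system in $\mathcal S(a,\rho,\eta)$ with constant matrices, $\mathcal E_N(W)=O(\sqrt N)$ uniformly in $W$. The constant may depend on the system.*

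## III. Limits of LTV Dynamic Watermarking

This section states the main results and then proves the inequality behind the upper bounds. Define
$$\mu=\frac a\rho,\qquad \theta=\frac{\log(1/\rho)}{\log\mu},\qquad R(N,W)=W^{1-\theta}\Big(\frac N{\log N}\Big)^{1-\theta/2},$$
so that $\rho=\mu^{-\theta}$ and $a=\mu^{1-\theta}$.

Let $\eta_0=\max\{a,2/(1-\rho)\}$. An *$\varepsilon$-slow example* is a system in $\mathcal S(a,\rho,\eta_0)$ with the following properties:

- It has $p=2$ and $q=r=1$, and it satisfies Assumptions III.1–III.3 of [1].
- The matrices $B_n$, $C_n$ and the noise covariances are constant.
- Each of $A_n,K_n,L_n$ changes by at most $\varepsilon$ in norm per step.

**Theorem III.1.** *Fix $a>1$, $0<\rho<1$ and $b>0$.*

*(i) Every system in $\mathcal S(a,\rho,\eta)$ satisfies $\mathcal E_N(W)\lesssim R(N,W)$ for all large $N$ and all $1\le W\le N^b$.*

*(ii) For every $\varepsilon>0$ and $W\ge1$, there is an $\varepsilon$-slow example with $\mathcal E_N(W)\gtrsim R(N,W)$ for all large $N$ with $N^b\ge W$. This remains true if $e_n$ is replaced by any function of $y_0,\dots,y_n$ and private randomness.*

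The exponent $1-\theta/2$ takes every value in $(1/2,1)$. Hence no single polynomial improvement of "zero power" holds for all the systems of [1]. For instance, $a=2$ and $\rho=1/2$ give energy $(N/\log N)^{3/4}$ at a fixed budget. Certifying a small power $P$ then takes order $P^{-4}/\log^3(1/P)$ steps in the worst case, compared with $O(P^{-2})$ for an LTI system.

The second result concerns unbounded covariances. Let
$$\gamma^*=\frac{\log(1/\rho)}{2\log a}=\frac{\theta}{2(1-\theta)}.$$

**Theorem III.2.** *Fix $a>1$ and $0<\rho<1$.*

*(i) Every system in $\mathcal S(a,\rho,\eta)$ has a sequence of detectors, one for each $N$, whose false alarm probabilities tend to zero and which has the following property. For every attack (2) with $\operatorname{tr}\Sigma_{\omega,n}=O(n^{\gamma^*})$ and every $P>0$,*
$$\mathbb P\big(\text{silent and }\|v\|_N^2>PN\big)\to0 .$$

*(ii) Let $\gamma>\gamma^*$ and $P,\varepsilon,\tau>0$. There are an $\varepsilon$-slow example and an attack with $\operatorname{tr}\Sigma_{\omega,n}\le n^\gamma$ whose asymptotic power is $P$ almost surely, such that the laws of the infinite record $(y_n,e_n)_{n\ge0}$ with and without the attack are within total variation distance $\tau$. This holds for every watermark allowed in Theorem III.1(ii).*

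*(iii) Let $0\le W_n\to\infty$ and $P,\varepsilon>0$. There are an $\varepsilon$-slow example and an attack with $\operatorname{tr}\Sigma_{\omega,n}\le W_n$ that has asymptotic power $P$ almost surely and passes both (C1) and (C2).*

### A. Intermediate Results

Fix a system in $\mathcal S(a,\rho,\eta)$ and a horizon $N$. We study one impulse of the attacker's noise at a time. For $1\le k<N$ and $u\in\mathbb R^p$, let $v^{k,u}_n=C_n\bar A_{(n-1,k)}u$ for $n\ge k$, and let $v_n^{k,u}=0$ otherwise. Define
$$Z_k(u)=\max_{0\le j<N-k}a^{-2j}\|v^{k,u}_{k+j}\|^2 .$$
The first lemma shows that the residual controls this quantity.

**Lemma III.3.** *For all $k$ and $u$,*
$$Z_k(u)\lesssim\sum_{n=k}^{N-1}a^{-(n-k)}\|(Tv^{k,u})_n\|^2 .$$

*Proof.* Put $v=v^{k,u}$ and $f=Tv$. Since $\hat\delta_k=0$, the last expression in (4) gives
$$v_{k+j}=-f_{k+j}+C_{k+j}\sum_{i=0}^{j-1}A_{(k+j-1,k+i+1)}L_{k+i}f_{k+i}.$$
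Therefore $a^{-j}\|v_{k+j}\|\le\eta^3\sum_{i=0}^ja^{-i}\|f_{k+i}\|$. The Cauchy–Schwarz inequality with weights $a^{-i}$ completes the proof. ∎

The next lemma uses the finite state dimension. It is the source of the logarithm in $R$. Set $\kappa=\min\{\theta,1-\theta\}/2$.

**Lemma III.4.** *Let $M_n\in\mathbb R^{r\times p}$ satisfy $\|M_n\|\le\eta^2$ for $n\ge t$. Define*
$$G_n=\sum_{i=t}^n\mu^{n-i}M_i^\top M_i,\qquad d_n=\|M_n(I+G_n)^{-1/2}\|^2 .$$
*Then $0\le d_n\le1$ and $\sum_{n\ge t}d_n^\kappa\lesssim1$.*

*Proof.* The first claim follows from $M_n^\top M_n\preceq G_n$. Let $\phi_{n,1}\le\dots\le\phi_{n,p}$ be the eigenvalues of $G_n$, with orthonormal eigenvectors $u_{n,i}$. Bounding the spectral norm by the Frobenius norm gives
$$d_n\le\sum_{i=1}^p\frac{\|M_nu_{n,i}\|^2}{1+\phi_{n,i}}\le\sum_{i=1}^p\min\Big\{\phi_{n,i},\frac{\eta^4}{\phi_{n,i}}\Big\},$$
where zero eigenvalues contribute zero.

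Since $G_{n+1}\succeq\mu G_n$, the min-max principle gives $\phi_{n+1,i}\ge\mu\phi_{n,i}$. Fix $i$. The sum of $\phi_{n,i}^\kappa$ over the times with $\phi_{n,i}\le1$ is then at most $(1-\mu^{-\kappa})^{-1}$. So is the sum of $\phi_{n,i}^{-\kappa}$ over the remaining times. Subadditivity of $x\mapsto x^\kappa$ yields
$$\sum_{n\ge t}d_n^\kappa\le\frac{p(1+\eta^4)}{1-\mu^{-\kappa}}.\qquad∎$$

Splitting an impulse response at lag $m$ bounds its energy by a multiple of $a^{2m}Z_k(u)+\rho^{2m}\|u\|^2$. We now show that this bound can be nearly attained at only $O(N/m)$ starting times.

**Lemma III.5.** *For each integer $1\le m\le N$, there are numbers $\lambda_k\in[0,1]$, determined by the system, $m$ and $N$, such that $\sum_{k=1}^{N-1}\lambda_k\lesssim N/m$ and*
$$\|v^{k,u}\|_N^2\lesssim\lambda_k\big(a^{2m}Z_k(u)+\rho^{2m}\|u\|^2\big)\qquad\text{for all }k,u.\tag{6}$$

*Proof.* Fix a positive multiple $t$ of $m$, and consider the starting times $k<N$ with $t-m<k\le t$. Apply Lemma III.4 to
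$$M_n=\rho^{-(n-t)}C_n\bar A_{(n-1,t)},$$
and set $d_n=1$ for $n<t$. These numbers are the same for all $k$ under consideration.

Write $v=v^{k,u}$. For $n=k+j<N$ with $j\ge0$, put $X=a^{2j}Z_k(u)$ and $Y=\rho^{2j}\|u\|^2$. We claim that
$$\|v_n\|^2\lesssim\min\{X,Y\},\qquad \|v_n\|^2\lesssim d_n\max\{X,Y\}.\tag{7}$$
The first bound follows from the definition of $Z_k$ and Assumption II.1. It implies the second when $n<t$.

For $n\ge t$, let $u'=\rho^{-(t-k)}\bar A_{(t-1,k)}u$. Then $\|u'\|\le\eta\|u\|$, and $v_i=\rho^{i-k}M_iu'$ for $i\ge t$. The definition of $d_n$ gives
$$\|v_n\|^2\le d_n\rho^{2j}\big(\|u'\|^2+u'^\top G_nu'\big)\le d_n\Big(\eta^2Y+\sum_{i=t}^n\mu^{n-i}\rho^{2(n-i)}\|v_i\|^2\Big).$$
Because $\|v_i\|^2\le a^{-2(n-i)}X$, the last sum is at most $X\sum_{l\ge0}\mu^{-l}$. This proves (7).

Multiply the two bounds in (7) with exponents $1-\kappa$ and $\kappa$. For every $\vartheta\in[\kappa,1-\kappa]$, we obtain
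$$\|v_n\|^2\lesssim d_n^\kappa X^\vartheta Y^{1-\vartheta}.$$
Let $H=a^{2m}Z_k(u)+\rho^{2m}\|u\|^2$. Then $X\le a^{2(j-m)}H$ and $Y\le\rho^{2(j-m)}H$, while $a^\vartheta\rho^{1-\vartheta}=\mu^{\vartheta-\theta}$. Choose $\vartheta=\theta+\kappa$ when $j\le m$, and $\vartheta=\theta-\kappa$ otherwise. This gives
$$\|v_n\|^2\lesssim d_n^\kappa\,\mu^{-2\kappa|n-k-m|}H .$$
Hence (6) holds with
$$\lambda_k=\frac1S\sum_{n=k}^{N-1}d_n^\kappa\,\mu^{-2\kappa|n-k-m|}\in[0,1],\qquad S=\sum_{l\in\mathbb Z}\mu^{-2\kappa|l|}.$$

It remains to sum over $t-m<k\le t$. The terms with $n\ge t$ contribute at most $\sum_{n\ge t}d_n^\kappa\lesssim1$. For $n<t$, we have $|n-k-m|=(k+m-t)+(t-n)$ with both summands positive. These terms are therefore bounded by a product of two convergent geometric series. At most $\lceil N/m\rceil\le 2N/m$ values of $t$ are needed, which completes the proof. ∎

We now combine the impulses. Define the weights
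$$\pi_n=(1-a^{-1})\sum_{k=1}^na^{-(n-k)}\lambda_k\in[0,1],\qquad \sum_{n<N}\pi_n\lesssim \frac Nm .\tag{8}$$

**Theorem III.6.** *For $1\le m\le N$ and the weights (8), every attack with budget $W$ satisfies*
$$\mathbb E\|v^0\|_N^2\lesssim\mathbb E\|Tv^0\|_N^2+a^{2m}\,\mathbb E\|Tv^0\|_\pi^2+\rho^{2m}W\frac Nm .$$

*Proof.* Let $\zeta^k$ be the signal equal to $\zeta_k$ at time $k$ and zero elsewhere. On $[0,N)$,
$$v^0=\sum_{k=1}^{N-1}v^{k,\omega_{k-1}}+\sum_{k=0}^{N-1}\zeta^k .\tag{9}$$
The summands are independent and centered, so the expectation of any quadratic form is additive over them.

Since $(T\zeta^k)_k=-\zeta_k$, we have $\|\zeta^k\|_N\le\|T\zeta^k\|_N$. Since $\lambda_ka^{-(n-k)}\lesssim\pi_n$ for $n\ge k$, Lemmas III.3 and III.5 give
$$\|v^{k,u}\|_N^2\lesssim a^{2m}\|Tv^{k,u}\|_\pi^2+\lambda_k\rho^{2m}\|u\|^2 .$$
Set $u=\omega_{k-1}$, take expectations and sum over $k$. ∎

## IV. Implementable Statistical Tests

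This section turns Theorem III.6 into a detector. Given deterministic weights $\pi_n\in[0,1]$, let $J=1+\sum_{n<N}\pi_n$. The detector stays silent when all three of the following hold:
$$\Big|\sum_{n<N}h_n^\top s_n\Big|\le c_0\sqrt N,\tag{T1}$$
$$\sum_{n<N}\big(\|V_ns_n\|^2-r\big)\le c_0\sqrt N,\tag{T2}$$
$$\sum_{n<N}\pi_n\big(\|V_ns_n\|^2-r\big)\le c_0\sqrt J.\tag{T3}$$
The first two are scalar counterparts of (C1) and (C2). Correlating with $h_n$ prevents sign changes of $C_nB_{n-1}$ from cancelling. The third test, with the weights (8), concentrates on the times at which an efficient attack can begin. These weights are computed offline from the model.

**Theorem IV.1.** *There is a constant $c_0$ such that the following holds for every system in $\mathcal S(a,\rho,\eta)$, all large $N$ and all weights. The false alarm probability is at most $\tau$. Every attack (2) with $\mathbb P(\mathrm{silent})>\tau$ satisfies*
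$$|\alpha|\lesssim N^{-1/2},\qquad \mathbb E\|Tv^0\|_N^2\lesssim\sqrt N,\qquad \mathbb E\|Tv^0\|_\pi^2\lesssim\sqrt J.\tag{10}$$
*For such an attack, outside an event of probability at most $\tau$, silence implies $\|v\|_N^2\lesssim1+\mathbb E\|v^0\|_N^2$.*

*Proof.* Without an attack, $s=\bar s$ is independent of $e$, and the three sums have mean zero. By (5) and Lemma A.1(a), their variances are $O(N)$, $O(N)$ and $O(J)$. Chebyshev's inequality provides $c_0$.

Now suppose that $\mathbb P(\text{silent})>\tau$. The claims in (10) are deterministic. It therefore suffices to derive each one at a single silent outcome, and for each we may first discard events of total probability at most $\tau$. At every silent outcome, (T2) and (5) give $\|s\|_N^2\lesssim N$.

*Step 1: the scaling factor.* Let $\mathcal F_n$ be generated by all of $w,z,\omega,\zeta$ and by $e_i$ for $i\le n-2$. By (1), both $\delta_n$ and $x_n-B_{n-1}e_{n-1}$ are $\mathcal F_n$-measurable. By (2) and (3), so is $\psi_n=s_n+\alpha h_n$. The vector $h_n$ is independent of $\mathcal F_n$ and is $\mathcal F_{n+1}$-measurable.

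By Assumption II.1 and Chebyshev's inequality, $\|h\|_N^2\asymp N$ outside an event of probability $\tau/2$. At the remaining silent outcomes,
$$\|\psi\|_N^2\le\Lambda:=c(1+|\alpha|)^2N$$
for a suitable constant $c$. The terms of
$$U=\sum_{n<N}h_n^\top\psi_n\,\mathbf 1\Big\{\sum_{i\le n}\|\psi_i\|^2\le\Lambda\Big\}$$
are martingale differences, so $\mathbb EU^2\lesssim\Lambda$. After discarding another event of probability $\tau/2$, we have $|U|\lesssim\sqrt\Lambda$.

At a remaining silent outcome, all the indicators equal one. Thus (T1) gives
$$|\alpha|\,\|h\|_N^2=\Big|U-\sum_{n<N}h_n^\top s_n\Big|\lesssim(1+|\alpha|)\sqrt N .$$
For large $N$, this implies $|\alpha|\lesssim N^{-1/2}$, and in particular $|\alpha|\le1/2$.

*Step 2: removing the scaling factor.* Equations (1) and (2) give
$$v=\frac{v^0+\alpha y}{1+\alpha}.\tag{11}$$
Outside an event of probability $\tau/4$, we have $\|e\|_N^2\lesssim N$. The recursion for $\hat x$ in (1) is stable with inputs $e$ and $s$, and $y_n=C_n\hat x_n-s_n$. Hence, at the remaining silent outcomes,
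$$\|y\|_N\lesssim\sqrt N,\qquad\|\alpha y\|_N\lesssim1.\tag{12}$$
Put $g_n=V_n\bar s_n$ and $f_n=V_n(Tv^0)_n/(1+\alpha)$. These are independent centered Gaussian signals. By (5), (11) and (12),
$$\|Vs-g-f\|_N\lesssim1 .$$
Test (T3) says that $\|Vs\|_\pi^2\le r(J-1)+c_0\sqrt J$. The triangle inequality therefore gives
$$\|g+f\|_\pi^2\le r(J-1)+c\sqrt J.\tag{13}$$

*Step 3: the residual energy.* By Lemma A.1, each of the following holds outside an event of probability $\tau/4$ when $c$ is large enough:
$$\|g\|_\pi^2\ge r(J-1)-c\sqrt J,\qquad \Big|\sum_{n<N}\pi_ng_n^\top f_n\Big|\le c\|f\|_\pi,\qquad \mathbb E\|f\|_\pi^2\le c\|f\|_\pi^2 .$$
For the middle bound, we condition on $f$. Expanding (13) gives $\|f\|_\pi^2-2c\|f\|_\pi\lesssim\sqrt J$. Since $J\ge1$, it follows that $\|f\|_\pi^2\lesssim\sqrt J$, and so $\mathbb E\|f\|_\pi^2\lesssim\sqrt J$.

With (5), this proves the last claim in (10). The same argument with unit weights and (T2) proves the middle claim. The final assertion follows from (11), (12) and Markov's inequality for $\|v^0\|_N^2$. ∎

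The upper bounds now follow.

*Proof of Theorem III.1(i).* Put $J_0=N/\log N$ and
$$m=\Big\lceil\frac{\log(W\sqrt{J_0})}{2\log\mu}\Big\rceil .$$
Then $m\asymp\log N$ and $\mu^{2m}\asymp W\sqrt{J_0}$. Use the weights (8), for which $J\lesssim J_0$. Attacks with $\mathbb P(\text{silent})\le\tau$ meet the requirement of Definition II.2 automatically. For all others, Theorems III.6 and IV.1 give
$$\mathbb E\|v^0\|_N^2\lesssim\sqrt N+(W\sqrt{J_0})^{1-\theta}\sqrt{J_0}+(W\sqrt{J_0})^{-\theta}WJ_0\lesssim R(N,W).$$
The last assertion of Theorem IV.1 completes the proof. ∎

*Proof of Theorem III.2(i).* Apply Theorem III.1(i) with $W=N^{\gamma^*}\log N$ and $b=\gamma^*+1$. Each attack under consideration eventually has this budget. Since $\gamma^*(1-\theta)=\theta/2$,
$$\frac{R(N,W)}N=(\log N)^{-\theta/2}\to0 .$$
For each fixed $\tau$, the certified power thus tends to zero. It still does so if $\tau$ decreases to zero sufficiently slowly with $N$. ∎

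*Proof of Proposition II.3.* By the Cayley–Hamilton theorem, the finite quadratic forms $\sum_{j\ge0}\|C\bar A^ju\|^2$ and $\sum_{j<p}\|C\bar A^ju\|^2$ have the same kernel. The first is therefore at most a constant times the second. Hence $\|v^{k,u}\|_N^2\le cZ_k(u)$ for $k\le N-p$, and the same bound is immediate for $k>N-p$. Lemma III.3 and (9) give $\mathbb E\|v^0\|_N^2\le c'\,\mathbb E\|Tv^0\|_N^2$. Now apply Theorem IV.1 with unit weights. ∎

## V. Worst-Case Examples

One construction gives all the lower bounds. Its first state is measured, controlled and intermittently unstable. Its second state is a stable disturbance, whose coupling to the first grows during each block of time.

### A. The System

Fix an integer $D\ge2a/\varepsilon$, and let $\beta=\min\{\varepsilon/2,\rho,(1-\rho)/2\}$. Given integer block lengths $\ell_i\ge2$, put $t_1=1$ and $t_{i+1}=t_i+\ell_i$. At time $n=t_i+j$ with $0\le j<\ell_i$, define
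$$\sigma_n=\min\Big\{1,\frac{j+1}D,\frac{\ell_i-1-j}D\Big\},\qquad A_n=\sigma_n\begin{bmatrix}a&\beta\mu^{j-\ell_i}\\0&\rho\end{bmatrix}.$$
Set $\sigma_0=0$ and $A_0=0$. For all $n$, take
$$B_n=C_n^\top=\begin{bmatrix}1\\0\end{bmatrix},\qquad K_n=L_n^\top=\begin{bmatrix}-a\sigma_n&0\end{bmatrix},\qquad \Sigma_{w,n}=I_2,\quad\Sigma_{z,n}=\Sigma_e=1 .$$

Both $\bar A_n$ and $\underline A_n$ equal $A_n$ with its upper left entry replaced by zero. Their norms are at most $\rho+\beta<1$. A product of $j\ge1$ of them has norm at most $(\rho+\beta)\rho^{j-1}\le2\rho^j$. A product of $j$ matrices $A_n$ has norm at most $a^j+\beta a^j/(a-\rho)\le2a^j$.

Moreover, $V_n\le1$ and $C_nB_{n-1}=1$. Finally, $|\sigma_{n+1}-\sigma_n|\le1/D$, so each coefficient changes by at most $a/D+\beta\le\varepsilon$ per step. The system is therefore an $\varepsilon$-slow example.

### B. The Attack

Let $g_i$ be independent standard Gaussians, and let $\chi_i\ge0$. Take $\alpha=0$, $\zeta=0$ and
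$$\omega_{t_i-1}=\begin{bmatrix}0\\ D\beta^{-1}\mu^{\ell_i}\sqrt{\chi_i}\,g_i\end{bmatrix},$$
with $\omega_n=0$ at all other times.

**Lemma V.1.** *This attack has the following properties.*

*(a) Its covariances satisfy $\operatorname{tr}\Sigma_{\omega,t_i-1}\asymp\mu^{2\ell_i}\chi_i$.*

*(b) Its energy in block $i$ is $\Gamma_i\chi_ig_i^2$, where $\Gamma_i\asymp a^{2\ell_i}$ is deterministic and does not depend on $\chi_i$.*

*(c) For every watermark allowed in Theorem III.1(ii), the total variation distance between the attacked and unattacked infinite records is at most $(\sum_i\chi_i^2)^{1/2}$.*

*Proof.* Part (a) is immediate. Since $\sigma_{t_i-1}=0$, we have $\xi_{t_i}=\omega_{t_i-1}$ and $v_{t_i}=0$. Iterating (2), and using $\mu\rho=a$ and $\sigma_{t_i}=1/D$, gives
$$v_{t_i+j}=a^{j-1}\sigma_{t_i+1}\cdots\sigma_{t_i+j-1}\sqrt{\chi_i}\,g_i,\qquad1\le j<\ell_i.\tag{14}$$
At most $2D$ of the factors $\sigma_n$ in (14) differ from one, and each is at least $1/D$. Their product thus lies in $[D^{-2D},1]$, which proves (b).

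In (4), the second coordinate of $\hat\delta$ stays zero. Therefore
$$(Tv)_{n+1}=a\sigma_nv_n-v_{n+1}.$$
This vanishes inside a block by (14), except at $n=t_i$, where it equals $-\sqrt{\chi_i}g_i$. It also vanishes at $n=t_i-1$, because $\sigma_n=0$ and $v_{n+1}=0$ there.

The first column of every $\underline A_n$ is zero. By (3), the first coordinate $w_n^{(1)}$ of the process noise therefore affects $\bar s$ only at time $n+1$, with coefficient $-1$. Hence the attacked residual is exactly the unattacked residual with each $w^{(1)}_{t_i}$ replaced by $w^{(1)}_{t_i}+\sqrt{\chi_i}g_i$.

The record is recovered recursively from $s$ and the private randomness. One computes $y_n=C_n\hat x_n-s_n$, then $e_n$, then $\hat x_{n+1}$. This map is the same with and without the attack, and applying a common map cannot increase total variation distance. Part (c) now follows from Lemma A.2. ∎

### C. Proofs of the Lower Bounds

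*Proof of Theorem III.1(ii).* Choose
$$\ell_i=2+\Big\lfloor\frac{\log(W\sqrt i)}{2\log\mu}\Big\rfloor,\qquad\text{so that}\qquad\mu^{2\ell_i}\asymp W\sqrt i .$$
This system does not depend on $N$. Let $F$ be the number of blocks contained in $[0,N)$. Since $\ell_i\lesssim\log N$ for $i\le N$, we have $F\gtrsim N/\log N$.

Set $\chi_i=c_*F^{-1/2}$ for $i\le F$, and $\chi_i=0$ otherwise. By Lemma V.1(a), a sufficiently small constant $c_*\le\tau$ keeps the attack within budget $W$. By Lemma V.1(c), every detector with false alarm probability at most $\tau$ then stays silent with probability at least $1-2\tau$. By Lemma V.1(b),
$$\|v\|_N^2\gtrsim(W\sqrt F)^{1-\theta}F^{-1/2}\sum_{F/2<i\le F}g_i^2 .$$
For large $N$, the sum is at least $F/4$ with probability at least $1-\tau$. Thus, with probability at least $1-3\tau>\tau$, the detector is silent and
$$\|v\|_N^2\gtrsim W^{1-\theta}F^{1-\theta/2}\gtrsim R(N,W).\qquad∎$$

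*Proof of Theorem III.2(ii) and (iii).* In both parts we choose $\ell_i=O(\log i)$. Set $\chi_i=P\ell_i/\Gamma_i$ for $i\ge i_0$ and $\chi_i=0$ otherwise, where $i_0\ge2$ is chosen below. Each attacked block then has energy $P\ell_ig_i^2$.

Since $\sum_i\ell_i^2/t_{i+1}^2<\infty$, Kolmogorov's strong law gives
$$\frac1{t_{k+1}}\sum_{i\le k}\ell_i(g_i^2-1)\to0\quad\text{almost surely}.$$
The energy is nondecreasing in $N$, and $t_{k+1}/t_k\to1$. Hence $\|v\|_N^2/N\to P$ almost surely. Furthermore, for $i\ge i_0$,
$$\chi_i\asymp P\ell_ia^{-2\ell_i},\qquad \operatorname{tr}\Sigma_{\omega,t_i-1}\asymp P\ell_i\rho^{-2\ell_i},\qquad t_i-1\ge i.\tag{15}$$

For (ii), the condition $\gamma>\gamma^*$ allows us to choose $\nu$ with
$$\frac1{4\log a}<\nu<\frac{\gamma}{2\log(1/\rho)}.$$
Let $\ell_i=2+\lfloor\nu\log i\rfloor$. By (15), the traces are $o(i^\gamma)$ and $\sum_i\chi_i^2<\infty$. For large $i_0$, the covariance constraint holds at every time and $\sum_i\chi_i^2\le\tau^2$. Lemma V.1(c) proves (ii).

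For (iii), let $\ell_i\to\infty$ so slowly that $\ell_i=O(\log i)$ and $\ell_i\rho^{-2\ell_i}=o(\inf_{n\ge i}W_n)$. By (15), the covariance constraint holds for large $i_0$, and $\chi_i\to0$. Consequently,
$$\mathbb E\|s-\bar s\|_N^2\le\sum_{i\le N}\chi_i=o(N).$$
With $\bar s$ in place of $s$, the averages in (C1) and (C2) have the required means and variance $O(1/N)$, as in the proof of Theorem IV.1. By the Cauchy–Schwarz inequality, replacing $\bar s$ by $s$ changes them by a quantity that tends to zero in mean. Both tests therefore pass. ∎

**Remark V.2.** These attacks move the physical state. With the independent watermark, the change in the first state at time $n+1$ is $-a^2\sigma_n\sigma_{n-1}v_{n-1}$. By (14), this equals $-v_{n+1}$ except in the first three steps of each block.

**Remark V.3.** The lower bounds also hold for a fully actuated, uniformly observable plant. Take $B_n=\Sigma_e=I_2$ and replace the upper right entry of every $A_n$ by $\beta$. Keep $L_n$, and choose $K_n$ so that $\bar A_n$ is unchanged. The two-step observability matrix then has determinant $\beta$. The norm bounds, the map $T$ and the proof of Lemma V.1 are unaffected.

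## VI. Conclusion

Generalized replay attacks with a fixed noise budget can hide $O(\sqrt N)$ energy in an LTI system. In the worst LTV system with rates $a$ and $\rho$, they can hide order $(N/\log N)^{1-\theta/2}$. Three scalar tests attain this order, and no watermark or detector improves it. Over the same class, the bounded-covariance assumption can be relaxed to growth $n^{\gamma^*}$ and to no larger power. For the tests (C1) and (C2), it cannot be relaxed to any bound that tends to infinity.

These are worst-case statements within the attack model (2), and a particular LTV system may do better. Slow variation does not change the worst-case exponent, although the constant in our lower bound shrinks as $\varepsilon\to0$.

## Appendix: Statistical Background

The following facts are standard. We include short proofs of the two lemmas.

**Lemma A.1.** *Let $g\sim\mathcal N(0,\Sigma)$, let $\Delta$ be diagonal with entries in $[0,1]$, and let $Q=g^\top\Delta g$.*

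*(a) $\operatorname{Var}Q\le2\|\Sigma\|^2\operatorname{tr}\Delta$.*

*(b) For deterministic $f$, $\operatorname{Var}(f^\top\Delta g)\le\|\Sigma\|\,f^\top\Delta f$.*

*(c) For every $t>0$, $\mathbb P(Q<t\,\mathbb EQ)\le2\sqrt t$.*

*Proof.* The two variances are $2\|\Sigma^{1/2}\Delta\Sigma^{1/2}\|_F^2$ and $f^\top\Delta\Sigma\Delta f$, where $\|\cdot\|_F$ is the Frobenius norm. Since $\Delta^2\preceq\Delta$, parts (a) and (b) follow.

Part (c) is trivial if $\mathbb EQ=0$. Otherwise, $Q/\mathbb EQ$ has the law of $\sum_ic_ig_i^2$, where the $g_i$ are independent standard Gaussians, $c_i\ge0$ and $\sum_ic_i=1$. Markov's inequality applied to $\exp(-Q/(2t\,\mathbb EQ))$ bounds the probability by
$$\exp(1/2)\prod_i(1+c_i/t)^{-1/2}\le\exp(1/2)(1+1/t)^{-1/2}\le2\sqrt t.\qquad∎$$

**Lemma A.2.** *For $\chi_i\ge0$, the total variation distance between $\bigotimes_i\mathcal N(0,1+\chi_i)$ and $\bigotimes_i\mathcal N(0,1)$ is at most $(\sum_i\chi_i^2)^{1/2}$.*

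*Proof.* The relative entropy of the first law with respect to the second is
$$\frac12\sum_i\big(\chi_i-\log(1+\chi_i)\big)\le\frac14\sum_i\chi_i^2 .$$
By Pinsker's inequality, the total variation distance is at most the square root of half this quantity. ∎

Finally, we use Kolmogorov's strong law in the following form. If the $X_i$ are independent and centered, $0<b_i\uparrow\infty$ and $\sum_i\mathbb EX_i^2/b_i^2<\infty$, then $b_k^{-1}\sum_{i\le k}X_i\to0$ almost surely.
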